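# On the Statistical Price of Learning a Fixed Support in Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed attention mask does not depend on the input, but it is often chosen from data, and that choice has a statistical price. For static aggregation over $M$ of $L$ positions, Fan and Tan (2026) bound this price by $\mathcal O(\sqrt{M\log(eL/M)/n})$ and carry it through depth by a Lipschitz cascade. We determine how far such bounds can be improved for softmax attention with logits in $[-B,B]$. For one layer, the worst-case Rademacher complexity has order $\sqrt{m\log(eL/m)/n}$, where $m\asymp\min\{M,e^{2B}\}$. On long sequences, its growth factor per layer is
$$\Theta\big(\min\{\sqrt M,\ (1+B)e^{B}\}\big),$$
although every layer is $\mathcal O(1+B)$-Lipschitz. The lower bounds use scalar tokens and apply to every learning algorithm. The matching upper bounds hold in every dimension. They also show that, once the budget exceeds order $(1+B)^2e^{2B}$, neither larger supports nor real-valued mask weights change the order of the growth factor.

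## 1 Introduction

Sparse attention lets each query read at most $M$ of the $L$ positions. Even input-independent supports may be fitted to training data [2, 3]. Fan and Tan [1] account for the choice of support through the entropy $M\log(eL/M)$, which enters both their Rademacher bound (Theorem 4.2 there) and their mutual-information bound (Theorem 4.8). For depth $H$, they multiply by $H-1$ copies of a Lipschitz constant, which they bound linearly in $M$ (Lemmas 4.4 and 4.5). Their base class has constant aggregation weights, and they leave input-dependent weights open.

That base class lies in the convex hull of $2L$ coordinate functions, so a classical argument removes $M$ from its bound. Softmax normalization destroys this linearity. We therefore ask whether softmax attention really pays for the entropy of its support, and whether the Lipschitz constant governs how the payment grows with depth.

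Both answers depend on the logit range. A row with logits in $[-B,B]$ can single out one of about $e^{2B}$ parts of its support. Different inputs can therefore query different parts of the mask, and the number of separately accessible parts multiplies from layer to layer. Our contributions are these.

- **Support entropy.** For one layer, $M$ can be replaced by $\min\{M,e^{2B}\}$, and this is optimal up to an absolute constant.
- **Depth.** The optimal growth factor is $\min\{\sqrt M,(1+B)e^B\}$, up to an absolute constant per layer. A cascade based on the actual Lipschitz constant fails when supports are learned.
- **Finite length.** For a mask shared by all layers and $M\le e^{2B}$, we find the complexity up to one absolute constant, uniformly in depth.
- **Precision.** Dense masks with arbitrary real weights obey a bound involving neither $M$ nor a quantization level.

Section 2 discusses earlier work. Sections 3 and 4 give the lower and upper bounds, Section 5 draws design consequences, and Section 6 concludes. The appendices contain the proofs.

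## 2 Related Work

### 2.1 Generalization of Transformers and Sparse Models

Edelman et al. [4] and Trauger and Tewari [5] prove norm-based bounds for learning Transformer weights. Yang, Srebro and Li [6] nearly determine the VC dimension of hard-attention Transformers in terms of depth and parameter count. In these works the mask is given. Ghosh, Nguyen and Rinaldo [7] analyze input-dependent Top-$k$ routing among experts, and Wang et al. [8] give upper bounds for two-layer graph attention in terms of effective edge counts. The closest work is [1]. We know of no earlier matching bounds for learning the mask of a softmax network.

### 2.2 Combinatorial and Geometric Tools

Encoding labels in the binary address of a selected position is a standard device; see Littlestone [10] and, for attention, [6]. Our second construction also uses a Kashin-type embedding [11] and discrepancy rounding [12, 13].

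Our upper bound samples from the mask, in the spirit of Maurey's method [14]. It then needs a square-root bound for a function of many arguments. Foster and Rakhlin [9] prove such a bound for $\ell_\infty$-Lipschitz functions, but its logarithmic factors would compound over layers. We use an argument specific to softmax. It borrows the Bayesian approach to packing numbers from Haussler [15] and Haussler and Opper [16], and reweighting from boosting [17].

## 3 Lower Bounds: Routing and Amplification

### 3.1 Notation and Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Throughout, $2\le M\le L$, $H\ge1$ and $B\ge0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 3.1 (Backbone and mask).** A *backbone* consists of matrices $W_1,\dots,W_H$ with $\|W_h\|_2\le B$, a unit readout vector, and maps $\varphi_h:\mathbb B^2\to\mathbb B$ satisfying
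$$\|\varphi_h(x,a)-\varphi_h(x',a')\|\le2\big(\|x-x'\|+\|a-a'\|\big).$$
A *mask* consists of nonempty supports $\mathcal S_t^h\subseteq[L]$ of size at most $M$. On input $x^0\in\mathbb B^L$, the network computes
$$A_t^h=\frac{\sum_{s\in\mathcal S_t^h}e^{\langle x_t^{h-1},W_hx_s^{h-1}\rangle}\,x_s^{h-1}}{\sum_{s\in\mathcal S_t^h}e^{\langle x_t^{h-1},W_hx_s^{h-1}\rangle}},\qquad x_t^h=\varphi_h(x_t^{h-1},A_t^h).$$
Its output is the inner product of $x_L^H$ with the readout vector. The mask is *shared* if $\mathcal S^h_t$ does not depend on $h$.

The map $\varphi_h$ stands for the value projection, residual connection and feed-forward block. In the notation of [1], tokens are divided by their norm bound $\gamma$, and $B=\gamma^2C_W^2/\sqrt{d_{qk}}$.

**Definition 3.2 (Mask complexity).** Let $\mathcal F$ be the class of output functions obtained from one backbone by varying the mask. With independent uniform signs $\sigma_i$, put
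$$\mathfrak r_n=\sup\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i).$$
The outer supremum ranges over dimensions, backbones and laws of the i.i.d. inputs $X_i$. Define $\mathfrak r_n^{\rm sh}$ likewise for shared masks.

We use the quantities
$$\kappa=e^{2B},\qquad k=\lfloor\kappa\rfloor+1,\qquad m=\min\{M,k\},\qquad \bar m=\min\{M,(1+B)^2k\},$$
$$K_0=m\,\min\{m^{H-1},L\}\,\log\frac{eL}m,\qquad K=m\,\bar m^{H-1}\log L.$$

A class *shatters $V$ inputs with margin $\beta$* if it realizes every vector in $\{\pm\beta\}^V$ on them. The following consequence is standard.

**Lemma 3.3.** For suitable distributions, such a class has Rademacher complexity at least $\frac\beta2\min\{1,\sqrt{V/n}\}$. Its minimax excess risk under the loss $\frac12|f(x)-y|$ is at least $c\beta\min\{1,\sqrt{V/n}\}$.

### 3.2 Routing Through a Tree

The first construction uses only a residual connection and clipping. Each input activates one path of a tree and reads one bit of the mask at its end.

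**Theorem 3.4 (Routing).** Suppose $L\ge4m$. Take $d=1$, $W_h=B$ and $\varphi_h(x,a)=\operatorname{clip}_{[-1,1]}(x+2a)$. Then shared causal masks shatter at least $K_0/48$ inputs with margin $1$.

### 3.3 Amplifying Small Majorities

Routing alone uses at most $k$ keys per row. However, the next softmax can detect a change of order $1/B$ in a token, and an average of $B^2$ signs fluctuates on that scale. Each routed part of the support can therefore carry order $B^2$ times more information.

**Theorem 3.5 (Amplified routing).** Suppose $L\ge(2\bar m)^{H+1}$. For some backbone with $d=1$, masks shatter at least $c^HK$ inputs with margin at least $1/5$.

### 3.4 Failure of the Lipschitz Cascade

Suppose every token moves at speed at most $\delta$. Then every logit $\theta_s$ moves at speed at most $2B\delta$. If $q$ is the attention row,
$$\dot A=\sum_sq_s\dot x_s+\sum_sq_s\dot\theta_s(x_s-A),\qquad \sum_s q_s\|x_s-A\|\le1 .$$
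Hence attention is $(1+2B)$-Lipschitz in the norm $\max_t\|x_t\|$, and a full layer is $4(1+B)$-Lipschitz, for every mask. Theorem 3.5 exceeds this rate by a factor of order $e^B$ per layer when $M$ is large. An exponential excess also occurs for the attention-only layers of [1].

**Proposition 3.6 (Attention alone).** Let $B\ge2$, $M\le\kappa/(2eBH)$ and $L\ge3M^H$. Take $d=1$, $W_h=B$ and $\varphi_h(x,a)=a$. After a common constant is subtracted from the outputs, masks shatter $M^H$ inputs with margin at least $3/4$.

**Remark 3.7.** Take $H=2$, $M=\lfloor\kappa/(4eB)\rfloor$, $L=3M^2$ and $n\ge M^2$. The complexity is at least $cM/\sqrt n$. The cascade of [1], applied with the valid Lipschitz constant $1+2B$, would give $\mathcal O(B^2\sqrt{M\log M/n})$, which is smaller for large $B$. Thus Lipschitz contraction cannot justify the cascade when inner supports are learned. This example does not contradict the inequality with the larger, $M$-dependent constant of [1].

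## 4 Upper Bounds: Counting and Sampling Views

### 4.1 An Exact Representation by Few Keys

Counting masks suffices when $M\le k$. For larger supports we replace the row by $k$ random keys. The usual self-normalized average is biased. The following version has only a scalar bias, and its last coordinate records that bias.

**Lemma 4.1 (Leave-one-out representation).** Let $\mu$ be a probability vector on $[L]$, let $a_s\in[e^{-2B},1]$ and $v_s\in\mathbb B$, and put $A=\sum_s\mu_sa_sv_s/\sum_s\mu_sa_s$. Draw $s_1,\dots,s_k$ independently from $\mu$ and set
$$Y=\sum_{i=1}^ka_{s_i},\qquad U=\sum_{i=1}^k\frac{a_{s_i}}{2+Y-a_{s_i}}\,(v_{s_i},1).$$
Then $\|U\|\le\sqrt2$, and $\mathbb EU=\tau\,(A,1)$ for some $\tau\in[1/3,1]$.

The law $\mu$ does not depend on the input. An attention row is therefore a Lipschitz function of a convex combination of functions that each read only $k$ keys.

### 4.2 Matching Bounds

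**Theorem 4.2 (Depth law).** For all parameters,
$$\mathfrak r_n\le C^H\sqrt{K/n}.$$
If $L\ge(2\bar m)^{H+1}$, then also
$$\mathfrak r_n\ge c\min\big\{1,\ c^H\sqrt{K/n}\big\}.$$

The growth factor per layer is thus of order $\sqrt{\bar m}\asymp\min\{\sqrt M,(1+B)e^B\}$. In two cases the bounds agree up to a single constant.

**Theorem 4.3 (Absolute constants).** Suppose $L\ge4m$.

1. If $H=1$, then $\mathfrak r_n\asymp\min\{1,\sqrt{m\log(eL/m)/n}\}$.
2. If $M\le k$, then $\mathfrak r_n^{\rm sh}\asymp\min\{1,\sqrt{K_0/n}\}$, uniformly in $H$.

A *weighted mask* sums over all $s\in[L]$ in Definition 3.1 and multiplies each exponential by $\mu^h_{ts}$, where $\mu^h_t$ is any probability vector. This includes all input-independent additive attention biases.

**Theorem 4.4 (Unlimited budget and precision).** For every backbone, the class of all weighted masks has Rademacher complexity at most
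$$C^H(1+B)^{H-1}e^{BH}\sqrt{\log L/n}.$$

All these upper bounds hold for every fixed sample. By symmetrization and contraction, they also bound the expected excess risk of empirical risk minimization under a $1$-Lipschitz loss, up to a constant. With Lemma 3.3, Theorems 4.2 and 4.3 therefore describe minimax risks as well.

### 4.3 Comparing the Bounds

| Ingredient | Term in [1] | Learned masks in softmax attention |
|---|---|---|
| One-layer support term | $M\log(eL/M)$ | $\Theta(m\log(eL/m))$ |
| Factor per layer | linear in $M$ | $\Theta(\min\{\sqrt M,(1+B)e^B\})$ |
| Precision term | $M\log(1+2/\epsilon)$ | absent from Theorem 4.4 |

## 5 Architectural Implications

### 5.1 Sparse Budget

Fan and Tan recommend $M=\mathcal O(\sqrt L)$, which keeps their one-row capacity term sublinear in $L$. Take $M=\lceil\sqrt L\rceil$ and $B\ge\frac12\log M$. By Theorem 4.3, three layers with a shared mask already have capacity $K_0\asymp L^{3/2}\log L$. This is the order of the description length of the entire mask. In the other direction, on long sequences, raising $M$ beyond $(1+B)^2k$ costs at most a constant factor per layer.

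### 5.2 Head Width

At fixed $\gamma$ and $C_W$, narrowing a head increases the logit bound $B$. The worst-case complexity under that bound grows exponentially in $B$ until the growth factor reaches $\sqrt M$. When masks are learned, this cost should be weighed against the preference for narrow heads in [1].

### 5.3 Precision

If $M\ge(1+B)^2k$ and $L\ge(2\bar m)^{H+1}$, unweighted masks already attain the rate of Theorem 4.4, up to a constant per layer. In this regime, quantizing mask weights does not reduce the order of the growth factor.

## 6 Conclusion and Open Directions

The cost of learning a fixed support is set by how many of its parts an input can address separately. Routing supplies a factor $e^{2B}$ per layer, amplification supplies $(1+B)^2$, and the budget caps their product at $M$.

Our upper bounds assume a frozen, single-head backbone, and our lower bounds use worst-case inputs. Theorem 4.2 leaves an absolute constant per layer undetermined. The case of large budgets at depths exceeding its length condition remains open.

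## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 3.3

Use the uniform distribution on the shattered inputs. Let $Z$ be the sum of the signs $\sigma_i$ attached to one given input, and put $r=n/V$. Then $\mathbb EZ^2=r$ and $\mathbb EZ^4\le r+3r^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{r}{\sqrt{1+3r}}\ge\tfrac12\min\{r,\sqrt r\}.$$
The complexity is at least $\beta\,\mathbb E|Z|/r$, which gives the first claim.

For the second, use labels $\pm\beta$. Clipping a prediction to $[-\beta,\beta]$ cannot increase its loss. The loss then equals $\beta$ times the error probability of a randomized classifier. The minimax excess classification error on $V$ shattered points is at least $c\min\{1,\sqrt{V/n}\}$ [18]. ∎

### A.2 Proof of Theorem 3.4

**The update rule.** Suppose all tokens are $\pm1$ and all supports have size at most $m$. If no key of $t$ equals $x_t$, then $A_t=-x_t$ and the token changes sign. Otherwise, an agreeing key has $\kappa$ times the weight of each disagreeing key, and there are at most $m-1\le\kappa$ of the latter. Hence $x_tA_t\ge0$ and the token is unchanged. So *a token keeps its sign exactly when it sees that sign*.

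**The positions.** Put
$$b=\lfloor\log_2(L/2m)\rfloor\ge1,\qquad T=\min\{m^{H-1},\lfloor L/6\rfloor\}.$$
Use $m2^b$ storage positions indexed by $(g,j)\in[m]\times\{\pm1\}^b$, and $T$ selector positions. Build a tree above the selectors by repeatedly grouping nodes $m$ at a time, allowing one smaller group, until one node remains. Its height is at most $H-1$.

Each level has at most $2/3$ as many nodes as the preceding one, so there are at most $2T$ internal nodes. In total we use at most $m2^b+3T\le L$ positions. Order them as unused positions, storage, selectors, and internal nodes by height. The root is position $L$.

**The inputs.** For $(t,g,i)\in[T]\times[m]\times[b]$, set storage position $(g,j)$ to $j_i$ for every $j$. Set selector $t$ and all internal nodes to $+1$, and everything else to $-1$.

**The masks.** Given labels $y(t,g,i)\in\{\pm1\}$, let selector $t$ attend to the $m$ positions $(g,y(t,g,\cdot))$, $g\in[m]$. Internal nodes attend to their children, and the remaining positions attend to themselves. This mask is causal, and we use it in every layer.

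Consider input $(t,g,i)$. Storage never changes. Every selector other than $t$ sees a $-1$ outside group $g$, so it stays at $-1$.

If $y(t,g,i)=1$, selector $t$ always sees a $+1$. It and all its ancestors therefore stay at $+1$. If $y(t,g,i)=-1$, every selector equals $-1$ from layer $1$ onward. By induction, nodes of height $h$ equal $-1$ from layer $h+1$ onward. In both cases the output is $y(t,g,i)$.

We have shattered $Tmb$ inputs. Finally, $\lfloor L/6\rfloor\ge L/12$ and $\log(eL/m)\le1+(b+2)\log2\le4b$. ∎

### A.3 Proof of Theorem 3.5

**Lemma A.1.** There is an absolute $\delta\in(0,1/100]$ with the following property. For $N\ge1/\delta$ and $N'=\lfloor\delta N\rfloor$, there is a matrix $\Xi\in\{\pm1\}^{N'\times N}$ such that every $y\in\{\pm1\}^{N'}$ admits $z\in\{\pm1\}^N$ with
$$y_i(\Xi z)_i\ge\sqrt N\qquad\text{for all }i.$$

*Proof.* Take independent uniform columns $\xi_j$. Khintchine's inequality gives $\mathbb E|\langle a,\xi_j\rangle|\ge1/\sqrt2$ for unit $a$. By symmetrization and contraction,
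$$\mathbb E\sup_{\|a\|=1}\sum_j\big(\mathbb E|\langle a,\xi_j\rangle|-|\langle a,\xi_j\rangle|\big)\le2\sqrt{NN'}\le N/5 .$$
Thus some $\Xi$ satisfies $\|\Xi^\top a\|_1\ge\frac N2\|a\|$ for all $a$. Comparing support functions, $\Xi[-1,1]^N$ contains the Euclidean ball of radius $N/2$. Hence some $\zeta\in[-1,1]^N$ has $y_i(\Xi\zeta)_i\ge\sqrt N/(2\sqrt\delta)$ for all $i$.

Spencer's theorem [12], together with the bound of linear discrepancy by twice the hereditary discrepancy [13], gives the following. For a matrix with $N$ columns, at most $N$ rows and entries in $[-1,1]$, every $\zeta\in[-1,1]^N$ has a rounding $z\in\{\pm1\}^N$ with $\|\Xi(z-\zeta)\|_\infty\le C_0\sqrt N$, where $C_0$ is absolute. Choose $\delta$ so that $1/(2\sqrt\delta)\ge C_0+1$. ∎

Put $N=\lfloor\min\{M/(2k),B^2/7\}\rfloor$.

If $N<1/\delta$, then $M\le Ck$ or $B\le C$, so $\bar m\le Cm$. The length assumption gives $L\ge\max\{4m^2,m^{H-1}\}$. Hence $K_0\ge\frac12m^H\log L\ge c^HK$, and Theorem 3.4 suffices.

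Now assume $N\ge1/\delta$. Then $B\ge1$, $m=k$, and $\bar m/56\le kN\le\bar m/2$.

**One attention row.** Take $d=1$ and $W_h=B$. Call the values $1$, $1-1/B$ and $-1$ *high*, *low* and *off*. High and low keys are *active*. Suppose the query is $1$, a fraction $p$ of the active keys is high, and there are $\omega\kappa$ off keys per active key. The attention output $A_\omega(p)$ satisfies
$$1-A_\omega(p)=\frac{(1-p)/(eB)+2\omega}{p+(1-p)/e+\omega}.$$
For $\omega\in[1/2,3]$ and $p\in[0,1]$, differentiation gives
$$A_\omega'(p)\ge\frac{2\omega(1-1/e)}{(1+\omega)^2}\ge\frac15. \tag{1}$$

For $h<H$, take $\omega=(2k-1)/\kappa\in[1,3]$ and define
$$\varphi_h(x,a)=\min\{x,\psi(a)\},\qquad \psi(a)=\operatorname{clip}_{[1-1/B,\,1]}\Big(1-\tfrac1{2B}+2\big(a-A_\omega(\tfrac12)\big)\Big).$$
Since $1/(5\sqrt N)\ge1/(2B)$, inequality (1) shows that
$$\psi(A_\omega(p))\text{ is high if }p\ge\tfrac12+\tfrac1{2\sqrt N},\text{ and low if }p\le\tfrac12-\tfrac1{2\sqrt N}. \tag{2}$$
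By monotonicity $\psi(1)=1$, so a high token attending only to itself stays high. An off token stays off in all these layers.

**Gadgets.** For $0\le h<H$, a *level-$h$ gadget* is a set of positions with a set $\Omega_h$ of contexts. Each context assigns input values to these positions. We require that every labelling $y:\Omega_h\to\{\pm1\}$ admits supports inside the gadget and an output position with this property: under context $o$, after $h$ layers, the output position is high if $y(o)=1$ and low otherwise.

At level $0$, take positions $j\in\{\pm1\}^b$ and $\Omega_0=[b]$, with $b$ chosen below. Context $i$ makes position $j$ high if $j_i=1$ and low otherwise. The output position for $y$ is $j=y$.

At level $h\ge1$, take a new root and $2kN$ disjoint gadgets of level $h-1$, indexed by $(g,j,\sigma)\in[k]\times[N]\times\{\pm1\}$. The root is the output position. In layer $h$ it attends to the outputs of the smaller gadgets, and in other layers to itself.

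Let $\Omega_h=[k]\times[N']\times\Omega_{h-1}$. Context $(g,i,o)$ makes the root high and gives context $o$ to the $N$ gadgets $(g,j,\Xi_{ij})$, $j\in[N]$. All other positions are off.

Given $y$, apply Lemma A.1 to each vector $y(g,\cdot,o)$ to obtain $z^{g,o}$. Give gadget $(g,j,\sigma)$ the labelling $o\mapsto\sigma z_j^{g,o}$. Under context $(g,i,o)$, the root sees $N$ active keys and $(2k-1)N$ off keys, with
$$p=\frac12+\frac{(\Xi z^{g,o})_i}{2N}.$$
By (2), the root takes the required value.

**The last layer.** Position $L$ starts high and attends to itself before layer $H$. In layer $H$ it attends to the outputs of $k$ gadgets of level $H-1$. An input gives a context to one gadget and turns the others off. Here $\omega'=(k-1)/\kappa\in[1/2,1]$ and $p\in\{0,1\}$. By (1), the map
$$\varphi_H(x,a)=\operatorname{clip}_{[-1/5,1/5]}\big(2(a-A_{\omega'}(\tfrac12))\big)$$
returns one fifth of the label.

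**Counting.** All supports have size at most $2kN\le M$, and we use at most $(2\bar m)^H2^b$ positions. Since $L/(2\bar m)^H\ge L^{1/(H+1)}\ge4$, we may take $b\ge(\log_2L)/(2H+2)$. The number of shattered inputs is $kb(kN')^{H-1}\ge c^HK$. ∎

### A.4 Proof of Proposition 3.6

Take a complete $M$-ary tree of height $H$ with root at position $L$. An internal node of height $h$ starts at $1$. It attends to its children in layer $h$ and to itself in other layers. Each leaf is represented by two positions, and the mask selects one of them. Input $i$ sets the first position of leaf $i$ to $1$ and all other leaf positions to $-1$.

If the mask selects the second position of leaf $i$, the output is $-1$. Otherwise, follow the path from that leaf to the root. Suppose one child has value at least $1-\eta$, with $\eta\le1/B$, and the others equal $-1$. The others have total attention weight at most $eM/\kappa$. The parent therefore becomes at least
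$$1-\eta-2eM/\kappa\ge1-\eta-1/(BH).$$
By induction the output is at least $1-1/B\ge1/2$. By symmetry, its value is the same for every leaf. ∎

## Appendix B. Gaussian Complexity of a Softmax over Independent Slots

### B.1 Gaussian Tools

Fix a finite input set $\mathcal X$. For a bounded class $F$ of maps from $\mathcal X$ to a Euclidean space, and a probability $P$ on $\mathcal X$, put
$$w_P(F)=\mathbb E\sup_{f\in F}\sum_x\sqrt{P(x)}\,\langle g_x,f(x)\rangle,\qquad G(F)=\sup_Pw_P(F).$$
Here the $g_x$ are independent standard Gaussian vectors. We write $P[\cdot]$ for expectation under $P$. On any sample of size $n$ from $\mathcal X$, a scalar class has empirical Rademacher complexity at most $\sqrt{\pi/2}\,G(F)/\sqrt n$.

We use three facts.

**(G1)** Taking convex hulls preserves $w_P$, and $w_P$ is subadditive under sums of classes.

**(G2)** If all members of $F_1,\dots,F_N$ have $L_2(P)$ norm at most $D$, then
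$$w_P\Big(\bigcup_iF_i\Big)\le\max_iw_P(F_i)+D\sqrt{2\log N}.$$
This follows from Gaussian concentration [19].

**(G3)** Suppose $G(F_j)\le G_0$ for $j\in[N]$, and a map $T$ on $\prod_jF_j$ satisfies
$$\|Tf(x)-Tf'(x)\|\le\sum_j\ell_j(x)\|f_j(x)-f_j'(x)\|.$$
With $\ell=\sum_j\ell_j$, the image of $T$ has $w_P\le\sqrt N\,G_0\|\ell\|_{L_2(P)}$.

To prove (G3), note that the squared increment is at most $\sum_j\ell\ell_j\|f_j-f_j'\|^2$. The Sudakov–Fernique comparison [19] bounds the width by $G_0\sum_j\sqrt{P[\ell\ell_j]}$. Now apply Cauchy–Schwarz.

**Lemma B.1.** Let $F_1,\dots,F_N$ be bounded classes of maps $f_j=(\theta_j,v_j):\mathcal X\to\mathbb R\times\mathbb B$. Suppose $G(F_j)\le G_0$ for all $j$, where $G_0\ge1$. Then the class of maps
$$A(f)=\sum_j\operatorname{softmax}(\theta)_j\,v_j,\qquad f\in\textstyle\prod_jF_j,$$
has $G\le C\sqrt N\,G_0$.

For the proof, write $\Gamma=\sqrt NG_0$ and $q_f=\operatorname{softmax}(\theta)$. Define the Hellinger pseudometric
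$$\rho_x(f,f')=\big\|\sqrt{q_f(x)}-\sqrt{q_{f'}(x)}\big\|_2\le\sqrt2 .$$
We bound its entropy in $L_2$, pass to $L_4$, and then chain approximations whose error is quadratic in $\rho$.

### B.2 Entropy in $L_2$

*Claim.* Let $Q$ be a probability on $\mathcal X$ and $0<\varepsilon\le2$. A finite family $\mathcal P$ with pairwise distances $\|\rho\|_{L_2(Q)}>\varepsilon$ satisfies
$$\log|\mathcal P|\le C\Gamma^2/\varepsilon^2. \tag{3}$$

Draw $f$ uniformly from $\mathcal P$. Given $f$, draw independent pairs $Z_i=(X_i,J_i)$ with $X_i\sim Q$ and $J_i\sim q_f(X_i)$. Let $P_f$ be their law and $\widehat P$ the empirical law of the first $\nu$ pairs. Write $\theta_f(x,j)$ for the $j$th logit of $f$ at $x$.

Let $f'$ be a conditionally independent draw from the posterior given $Z_1,\dots,Z_\nu$. The softmax normalizers cancel in the symmetrized divergence
$$D:=\mathrm{KL}(P_f\|P_{f'})+\mathrm{KL}(P_{f'}\|P_f)=(P_f-P_{f'})[\theta_f-\theta_{f'}].$$
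Given the data, $f$ and $f'$ are exchangeable. Hence $\mathbb ED=2\mathbb E P_f[\theta_f-\theta_{f'}]$ and $\mathbb E\widehat P[\theta_f-\theta_{f'}]=0$. Also $\mathbb E(\widehat P-P_f)[\theta_f]=0$. Symmetrizing conditionally on $f$, with $\nu_j=\#\{i\le\nu:J_i=j\}$, we obtain
$$\mathbb ED=2\,\mathbb E(\widehat P-P_f)[\theta_{f'}]\le\frac{2\sqrt{2\pi}}\nu\,\mathbb E\sum_j\sqrt{\nu_j}\,G_0\le\frac{6\Gamma}{\sqrt\nu}.$$

By convexity of KL divergence, $I(f;Z_{\nu+1}\mid Z_1,\dots,Z_\nu)\le\mathbb ED$. Moreover, $I(f;Z_1)\le\log N\le\Gamma$. The chain rule gives
$$I(f;Z_1,\dots,Z_\nu)\le13\Gamma\sqrt\nu .$$

KL divergence dominates squared Hellinger distance, so $D\ge\varepsilon^2$ whenever $f\ne f'$. For $\nu=\lceil144\Gamma^2/\varepsilon^4\rceil$, this gives $\Pr(f\ne f')\le1/2$. Fano's inequality yields $\frac12\log|\mathcal P|\le13\Gamma\sqrt\nu+\log2$, which proves (3).

### B.3 Entropy in $L_4$

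*Claim.* For every $P$ and $0<\varepsilon\le1$, the product class contains an $\varepsilon$-net $\mathcal N$ for $\|\rho\|_{L_4(P)}$ with
$$\log|\mathcal N|\le C\Gamma^2\varepsilon^{-2}\log^4(2/\varepsilon). \tag{4}$$

Put $\eta=\varepsilon/80$. For each $z\in\mathcal X^s$ with empirical law $Q_z$, use (3) to fix an $\eta$-net $\mathcal N_z$ in $L_2(Q_z)$ with $\log|\mathcal N_z|\le C\Gamma^2/\eta^2$.

Let $z\sim Q^s$. By the triangle inequality, the functions $x\mapsto\rho_x(f,f')$ also have $L_2$ entropy of the form (3). Symmetrization and Dudley's integral, truncated at $\delta\in(0,1)$, give
$$\mathbb E\sup_{f,f'}(Q-Q_z)[\rho(f,f')]\le C\delta+\frac{C\Gamma\log(2/\delta)}{\sqrt s}.$$
Choose $\delta=c\eta$ and $s=\lceil C\Gamma^2\eta^{-2}\log^2(2/\eta)\rceil$ so that this is at most $\eta/2$.

Call $z$ *good for $Q$* if every $f$ has some $u\in\mathcal N_z$ with $Q[\rho(f,u)]\le2\eta$. The supremum above is nonnegative, so Markov's inequality shows that $z\sim Q^s$ is good with probability at least $1/2$.

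Now draw $z_1,\dots,z_R$ independently from $P^s$. For each $f$, start with $b_0=0$ and define recursively
$$Q_r\propto4^{b_{r-1}}P,\qquad u_r\in\arg\min_{u\in\mathcal N_{z_r}}Q_r[\rho(f,u)],\qquad b_r=b_{r-1}+\mathbf 1\{\rho(f,u_r)>20\eta\}.$$
Say that $f$ *succeeds* if every $z_r$ is good for $Q_r$. The law $Q_r$ depends only on earlier draws, and $Q_r\le4^RP$. Hence $f$ succeeds with probability at least $(\frac12 4^{-Rs})^R$.

If $f$ succeeds, then $Q_r(\rho(f,u_r)>20\eta)\le1/10$ for each $r$. Therefore $P[4^{b_R}]\le1.3^R$, and $P(b_R\ge R/2)\le0.65^R$.

Suppose two successful elements $f,f'$ have the same list $(u_1,\dots,u_R)$. Outside a set of probability $2\cdot0.65^R$, both are within $20\eta$ of a common $u_r$. Thus
$$\|\rho(f,f')\|_{L_4(P)}\le40\eta+\sqrt2\,(2\cdot0.65^R)^{1/4}\le\varepsilon$$
for $R=\lceil C\log(2/\varepsilon)\rceil$.

Let $\mathcal P$ have pairwise $L_4(P)$ distances greater than $\varepsilon$. For some outcome of $z_1,\dots,z_R$, at least a fraction $(\frac12 4^{-Rs})^R$ of its members succeed, and their lists are distinct. Hence
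$$\log|\mathcal P|\le CR^2s+CR\Gamma^2/\eta^2 .$$
A maximal such family proves (4).

### B.4 Proof of Lemma B.1

**Local approximation.** Fix a center $u$ and an input $x$, and write $p=q_u(x)$. Define
$$T_uf=\sum_{i,j}h^u_{ij}(\theta_j-\theta_i)\,v_j,\qquad h^u_{ij}(t)=p_ip_j\Big(1+\tanh\big(t-\log\tfrac{p_j}{p_i}\big)\Big).$$
With $r_j=q_f(x)_j/p_j$, we have
$$A(f)=\sum_{i,j}p_ip_j(1+r_j-r_i)v_j,\qquad T_uf=\sum_{i,j}p_ip_j\Big(1+\tanh\log\frac{r_j}{r_i}\Big)v_j .$$
For all $r,r'>0$,
$$\big|r'-r-\tanh\log(r'/r)\big|\le C\big[(\sqrt r-1)^2+(\sqrt{r'}-1)^2\big].$$
On $[1/2,2]^2$ this is Taylor's theorem at $(1,1)$. Elsewhere the bracket is at least $c(1+r+r')$. Summing gives
$$\|A(f)(x)-T_uf(x)\|\le C\rho_x(f,u)^2. \tag{5}$$

**Changing the center.** Write $\|h\|_*=\sup|h|+\sup|h'|$. A map of the form $\sum_{i,j}h_{ij}(\theta_j-\theta_i)v_j$ satisfies (G3) with $\ell\le2\sum_{i,j}\|h_{ij}\|_*$. In particular, $T_u$ satisfies it with $\ell\le C$.

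Let $u'$ be another center, with $p'=q_{u'}(x)$. The function $\tanh$ and its first two derivatives are bounded, so
$$\|h^u_{ij}-h^{u'}_{ij}\|_*\le C|p_ip_j-p_i'p_j'|+Cp_ip_j\min\Big\{1,\Big|\log\frac{p_i'}{p_i}\Big|+\Big|\log\frac{p_j'}{p_j}\Big|\Big\}.$$
Since $\min\{1,|\log r|\}\le2|r-1|$, the sum over $i,j$ is at most $C\|p-p'\|_1\le C\rho_x(u,u')$. By (G3),
$$w_P\big(\{T_uf-T_{u'}f\}_f\big)\le C\Gamma\,\|\rho(u,u')\|_{L_2(P)}. \tag{6}$$

**Chaining.** Let $\mathcal N_0$ be a single center. For $r\ge1$, let $\mathcal N_r$ be a $2^{-r}$-net from (4). Let $\pi_rf$ be a nearest point of $\mathcal N_r$. By (5),
$$A(f)=T_{\pi_0f}f+\sum_{r\ge1}\big(T_{\pi_rf}f-T_{\pi_{r-1}f}f\big)$$
in $L_2(P)$, and the $r$th term has norm at most $C4^{-r}$, uniformly in $f$.

Split the class of $r$th terms according to the pair $(\pi_rf,\pi_{r-1}f)$. By (6), each part has width at most $C\Gamma2^{-r}$. By (G2) and (4), taking their union adds at most $C4^{-r}\cdot\Gamma2^rr^2$. The initial term has width at most $C\Gamma$. Summing over $r$ gives $w_P\le C\Gamma$ for every $P$. ∎

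## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Lemma 4.1

Every denominator is at least $1+Y$, so the coefficients in $U$ sum to at most $1$. Put $Z=\sum_s\mu_sa_s$. The $i$th denominator is independent of $s_i$. Hence $\mathbb EU=\tau(A,1)$, where
$$\tau=kZ\,\mathbb E\frac1{2+a_{s_1}+\dots+a_{s_{k-1}}}\ge\frac{kZ}{2+kZ}\ge\frac13 .$$
The inequalities use Jensen's inequality and $kZ\ge1$. ∎

### C.2 One Layer

Fix a backbone, and let $\mathcal X$ be the set of sample inputs. Let $F_h$ be the class of maps $x^0\mapsto x_t^h$ over all positions $t$ and all masks. The following holds for both ordinary and weighted masks.

**Lemma C.1.** We have
$$G(F_{h+1})\le C(1+B)\sqrt k\,\max\{1,G(F_h)\}. \tag{7}$$
If $F_h$ is finite, we also have
$$G(F_{h+1})\le C\sqrt{k\log|F_h|}. \tag{8}$$

*Proof.* Given a query $f_0\in F_h$ and keys $f_1,\dots,f_k\in F_h$, put
$$\theta_i=\langle f_0,W_{h+1}f_i\rangle-B\in[-2B,0],\qquad a_i=e^{\theta_i},\qquad v_i=f_i.$$
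Let $\mathcal U$ be the class of the resulting maps $U$ from Lemma 4.1. For every attention row, the map $x\mapsto(\tau A,\tau)$ lies in the convex hull of $\mathcal U$. On the set where $\tau\ge1/3$ and $\|A\|\le1$,
$$\|A-A'\|\le3\big(\|\tau A-\tau'A'\|+|\tau-\tau'|\big).$$
By (G1), (G3) and the Lipschitz property of $\varphi_{h+1}$,
$$G(F_{h+1})\le C\big(G(F_h)+G(\mathcal U)\big). \tag{9}$$
If $F_h$ is finite, then $|\mathcal U|\le|F_h|^{k+1}$, and (G2) gives (8).

For (7), put $G_0=C(1+B)\max\{1,G(F_h)\}$. By (G3), the class of all pairs $(\theta_i,v_i)$ has $G\le G_0$. Allowing the $k$ pairs to be chosen independently only enlarges $\mathcal U$. Set $q_i=a_i/(2+Y)$ and $q_0=2/(2+Y)$. Expanding each denominator in a geometric series gives
$$U=\sum_{r\ge0}(q_0/2)^r\,V_r,\qquad V_r=\sum_{i=1}^kq_i\,e^{r\theta_i}(v_i,1).$$

Both $q_0$ and $V_r/\sqrt2$ are softmax averages over $k+1$ slots, where slot $0$ has constant logit $\log2$ and constant value. The map $(\theta,v)\mapsto(\theta,e^{r\theta}(v,1)/\sqrt2)$ is $C(r+1)$-Lipschitz for $\theta\le0$ and $v\in\mathbb B$. Lemma B.1 therefore gives
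$$G(\{q_0\})\le C\sqrt k\,G_0,\qquad G(\{V_r\})\le C(r+1)\sqrt k\,G_0 .$$
The map $(q,V)\mapsto(q/2)^rV$ is $C(r+1)2^{-r}$-Lipschitz for $q\in[0,1]$ and $\|V\|\le\sqrt2$. The series converges uniformly, so (G1) and (G3) yield
$$G(\mathcal U)\le C\sqrt k\,G_0\sum_{r\ge0}(r+1)^22^{-r}\le C\sqrt k\,G_0 .$$
Substituting into (9) proves (7). ∎

### C.3 Proofs of Theorems 4.4 and 4.2

We have $|F_0|\le L$. Apply (8) once and (7) a further $H-1$ times:
$$G(F_H)\le C^H(1+B)^{H-1}k^{H/2}\sqrt{\log L}.$$
Since $k\le2e^{2B}$, this proves Theorem 4.4. It also proves the upper bound of Theorem 4.2 when $M\ge(1+B)^2k$.

Otherwise $\bar m=M$. For ordinary masks, a member of $F_{h+1}$ is determined by a query and a list of at most $M$ keys from $F_h$. Hence $1+|F_{h+1}|\le(1+|F_h|)^{M+1}$, and
$$\log|F_h|\le(M+1)^h\log(L+1).$$
If $M\le k$, apply (G2) to the finite class $F_H$. If $M>k$, apply (8) with $h=H-1$. In both cases $G(F_H)\le C^H\sqrt K$.

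The lower bound of Theorem 4.2 follows from Theorem 3.5 and Lemma 3.3. ∎

### C.4 Proof of Theorem 4.3

Both lower bounds follow from Theorem 3.4 and Lemma 3.3. The upper bound $1$ holds because outputs lie in $[-1,1]$.

For part 1, only the support of row $L$ matters. If $M\le k$, it has at most $(eL/M)^M$ choices, and (G2) applies. If $M>k$, the query function is fixed and $U$ depends only on the multiset of sampled positions. Since $k=m\le L$, there are at most
$$\binom{L+k-1}{k}\le(2eL/k)^k$$
such multisets. The argument for (9), followed by (G2), gives $G\le C\sqrt{k\log(eL/k)}$ for the output class.

For part 2, regard the shared mask as a directed graph. The output is determined by the supports of the rows within distance $H-1$ of position $L$. There are at most $2\min\{M^{H-1},L\}$ such rows. List their supports in breadth-first order, so that earlier entries determine which row is described next. Each entry has at most $(eL/M)^M$ choices. Since $m=M$, the logarithm of the number of output functions is at most $2K_0$, and (G2) completes the proof. ∎
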